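\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[title]{appendix}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{assumptions}{Assumptions}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\avg}{avg}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\Power}{\mathrm{Power}}
\title{Object detection at vanishing signal-to-noise ratio\\ in densely packed images}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Locating unknown objects in a noisy image is generally considered impossible once a single object is much weaker than the noise. We show that this limit disappears when the objects are densely packed, and we determine what replaces it. Under the linear subspace model, suppose that the objects occupy disjoint discs of unit diameter, at a density of at least $1-\eps$ times the maximum, and that nothing else is known about their positions. For $\eps\ll\delta^2\ll1$, the signal-to-noise ratio needed to locate most objects within distance $\delta$, while controlling the false discovery rate, is of order $\eps(\sqrt{\log(1/\eps)}+\delta^{-2})$. An algorithm whose cost is linear in the image area attains this order, and no algorithm improves on it. For cubes in any dimension and fixed $\delta$, the order is $\sqrt\eps$. The main tool is a sharp stability form of Thue's theorem: in a region with excess area $E$, the squared distances from the disc centers to a single hexagonal lattice sum to $O(E^2)$, whatever defects the packing contains.
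\end{abstract}

\section{Introduction}

Many imaging experiments produce one large noisy image containing numerous objects at unknown positions. A prominent example is particle picking in cryo-electron microscopy (cryo-EM). The most basic question about such data is how weak the objects can be before it becomes impossible to locate them.

Guarantees for both the power and the error rate of a detector were obtained in~\cite{SGA,CS} for positive unimodal objects. Eldar et al.~\cite{Eldar} introduced the linear subspace model, in which each object is an unknown combination of known functions, and required detections to be close to the objects' centers. They proved asymptotic error control with power tending to one, for a signal-to-noise ratio (SNR) that grows faster than the image volume, and conjectured that a sufficiently large fixed SNR is enough. Recently, Mor Waknin and Shkolnisky~\cite{MS} obtained non-asymptotic bounds for rotated templates. At positive object density, their power is close to one once the SNR exceeds a large constant. All these guarantees require each object to be visible on its own.

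This requirement is widely regarded as unavoidable. Henderson~\cite{Henderson} derived a lower limit on the size of free-standing molecules that can be located and oriented. Bendory et al.~\cite{BBLLS} showed that, as the SNR tends to zero, a window containing an object cannot be distinguished from an empty one, and proposed to give up particle picking altogether. The classical exception is a crystal, whose periodicity allows the signal of many molecules to be pooled, even when the lattice is somewhat distorted~\cite{UH,HBDLZ}. The model of~\cite{Eldar} has no periodicity. It does, however, require the objects to be disjoint and to fill a given fraction of the image, and an argument about one window ignores both facts.

In this paper, we show that these two facts alone permit detection at arbitrarily low SNR. Suppose the density is at least $1-\eps$ times the maximal one and the centers are required within distance $\delta$. We prove that the critical SNR is of order
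\[
\eps\Big(\sqrt{\log(1/\eps)}+\delta^{-2}\Big)\quad\text{for discs},\qquad\qquad \sqrt\eps\quad\text{for cubes ($\delta$ fixed)}.
\]
Discs are the natural model for cryo-EM particles, and cubes are the setting of~\cite{Eldar}. The upper bounds are non-asymptotic. They hold for every arrangement of the objects, with different coefficients for each object, in correlated Gaussian noise of unknown covariance. The lower bounds apply to all algorithms.

The main difficulty is geometric. A nearly optimal packing of discs is known to be nearly hexagonal around most of its discs~\cite{LFT,GFT}. To pool a vanishing signal, however, one lattice must predict positions over a very long distance, and small local errors could accumulate through bending, dislocations and grain boundaries. For the analogous question in dimensions $8$ and $24$, B\"or\"oczky, Radchenko and Ramos~\cite{BRR} obtain positional order up to distance $\log(1/\eps)/\log\log(1/\eps)$, and observe that polycrystals rule out distances beyond $1/\eps$. We prove that in the plane positional order extends to the full distance $1/\eps$, with an optimal error bound. We are not aware of an earlier estimate on this scale. Our inequality has the form of the $L^1$--$L^2$ estimates of Strauss~\cite{Strauss} and Kohn~\cite{Kohn} in elasticity. Those estimates concern a deformation of a reference body, which a packing with dislocations does not provide. The rigidity estimate of~\cite{MSZ} allows dislocations, but controls orientations rather than positions.

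To summarize, the paper makes three contributions. First, it gives an algorithm that locates densely packed objects far below the single-object limit (Theorem~\ref{thm:upper}). Second, it determines the critical SNR up to constants, for discs and for cubes (Theorems~\ref{thm:lower} and~\ref{thm:cubes}). Third, it proves a sharp stability theorem for the densest packing of discs (Theorem~\ref{thm:thue}).

\section{Theory}
\subsection{Problem setup}

Let $K\subset\R^d$ be either the closed disc of diameter $1$ centered at the origin, with $d=2$, or the cube $[-\frac12,\frac12]^d$. A set $P$ is a \emph{packing} if the sets $p+K$, $p\in P$, have disjoint interiors. The volume per object in a densest packing is $v=\sqrt3/2$ for the disc and $v=1$ for the cube. On $\Omega=[0,L]^d$ we observe
\begin{equation}\label{eq:model}
y=x+z,\qquad x=\sum_{i=1}^Nx_i,\qquad x_i(t)=\sum_{j=1}^Ma_{ij}\psi_j(t-\tau_i).
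\end{equation}
The centers $P=\{\tau_i\}$ form an unknown packing with $\tau_i+K\subset\Omega$. The vectors $a_i=(a_{ij})_{j=1}^M$ are deterministic and unknown. The known real functions $\psi_j\in H^1(\R^d)$ are orthonormal in $L^2$ and vanish outside $K$. The noise $z$ is centered, stationary and Gaussian, and may be white.

We write $\V$ for the span of the $\psi_j$, $\Pi_t$ for the orthogonal projection onto the translate of $\V$ by $t$, and $\V(P')$ for the sum of these translates over a packing $P'$. Distances are Euclidean, and $B(t,r)$ is the ball of radius $r$ about $t$. Let $\Lambda_0=\Z u_1+\Z u_2$, where $u_1,u_2$ are unit vectors at $60^\circ$. A \emph{lattice} always means an image of $\Lambda_0$ under a rigid motion. The angle $\angle(\Lambda,\Lambda')\in[0,\pi/6]$ is the size of the smallest rotation that makes two lattices parallel.

\subsection{Algorithm's outline}\label{sec:alg}

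We describe the algorithm for discs. Its inputs are the basis, the density deficit $\eps$, the accuracy $\delta$, and a small constant $\gamma$. It uses neither the noise covariance nor the SNR.
\begin{enumerate}
\item Form the score map of~\cite{Eldar}, $S^y(t)=\sum_{j=1}^M\langle y,\psi_j(\cdot-t)\rangle^2$.
\item Tile the plane by \emph{coarse} squares of side $\ell_1=\gamma^2/\eps$, and keep those whose center $o$ satisfies $B(o,3\ell_1)\subset\Omega$. Cut each of them into \emph{fine} squares of side $\ell_2=\ell_1/\lceil1/\delta\rceil$. For a square with center $o$ and side $\ell$, define the score of a lattice by
\begin{equation}\label{eq:J}
J^y(\Lambda)=\sum_{\lambda\in\Lambda}\phi(\lambda)^2S^y(\lambda),\qquad \phi(t)=\min\{1,(2-|t-o|/\ell)_+\}.
\end{equation}
The \emph{candidates} of the square are the lattices $o+R_\theta(u+\Lambda_0)$, where $R_\theta$ is the rotation by $\theta\in\eps\Z\cap[0,\pi/3]$ and $u\in\eps\ell\,\Z^2\cap[-1,1]^2$.
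\item In each coarse square, select the candidate with the highest score.
\item In each fine square, select the candidate with the highest score among those within angle $1/\ell_2$ of the lattice selected in its coarse square. Report the points of this candidate that lie in the fine square.
\end{enumerate}
The algorithm evaluates the score map $O(L^2(\eps^{-1}+\delta^{-3}))$ times. At low SNR, individual peaks of $S^y$ are almost entirely due to noise, so~\eqref{eq:J} adds up about $\ell^2$ values before any decision is made. Step~3 finds the orientation on the largest scale on which one lattice fits the packing. Step~4 finds the positions on the smaller scale on which the fit has accuracy $\delta$.

\subsection{Theoretical guarantees}

Fix $0<\delta\le1/4$, and let $T$ be the finite set reported by an algorithm. Let $W$ be the number of centers with $\dist(\tau_i,T)<\delta$. The false discovery rate and the power are
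\[
\FDR=\E\Big[\frac{|T|-W}{\max\{|T|,1\}}\Big],\qquad \Power=\frac{\E W}{N}.
\]
Thus, repeated detections of one object count as false. As in~\cite{Eldar}, we need a condition on the basis ensuring that the clean image determines the centers. Ours says that misplaced objects cannot imitate a true one.

\begin{definition}[Localization modulus]
For $0<t\le1$, let
\[
\omega(t)=\inf\big\{\|f-g\|_{L^2(K)}:\ f\in\V,\ \|f\|=1,\ g\in\V(P'),\ \dist(0,P')\ge t\big\},
\]
where $P'$ ranges over packings.
\end{definition}

\begin{assumptions}
For some $\eps,a,\sigma>0$ and $\Gamma\ge1$:
\begin{enumerate}
\item $vN\ge(1-\eps)L^d$.
\item $a\le\|a_i\|\le\Gamma a$ for all $i$.
\item $\mathrm{Var}\langle z,g\rangle\le\sigma^2\|g\|^2$ for all $g\in L^2(\R^d)$.
\end{enumerate}
\end{assumptions}

Assumption~1 only counts the objects. Assumption~2 says that their norms are comparable. Assumption~3 bounds the power spectrum of the noise, with equality for white noise. The SNR of an object is
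\[
s=a^2/\sigma^2 .
\]
It measures the energy of a whole object, so the single-object limit is at $s$ of order one. We set
\[
s_0=\eps\Big(\sqrt{\log(1/\eps)}+\delta^{-2}\Big).
\]

\begin{theorem}\label{thm:upper}
Let $K$ be the disc, let $\omega(t)\ge\rho t$ on $(0,1]$ for some $\rho>0$, and let $\alpha\in(0,1)$. There are $\gamma,c,C>0$, depending only on the basis, $\Gamma$ and $\alpha$, with the following property. If the assumptions hold with $\eps\le c\delta^2$, $L\ge1/\eps$ and $s\ge Cs_0$, then the algorithm of Section~\ref{sec:alg} satisfies
\[
\FDR+(1-\Power)\le\alpha .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

Both terms of $s_0$ are necessary, including the logarithm.

\begin{theorem}\label{thm:lower}
Let $K$ be the disc and let the noise be white. There is an absolute $\delta_0>0$, and for every basis there are $c,C>0$, with the following property. If $\delta\le\delta_0$, $\eps\le c\delta^2$, $L\ge C\eps^{-2}$ and $s\le cs_0$, then every algorithm has
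\[
\FDR+(1-\Power)\ge\tfrac12
\]
for some image that satisfies the assumptions with $\Gamma=1$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

In particular, for $C\eps\sqrt{\log(1/\eps)}\le s\le c$, the best attainable localization accuracy is of order $\sqrt{\eps/s}$.

Cubes behave differently, because their rows can slide independently. Here we use constrained least squares, an estimator studied for a known one-dimensional template in~\cite{RPB}. Let $\widehat P$ maximize $\sum_{p\in P'}S^y(p)$ over all packings $P'$ of at least $(1-\eps)L^d$ cubes in $\Omega$.

\begin{theorem}\label{thm:cubes}
Let $K$ be the cube in $\R^d$, $d\ge1$, and let $\psi_j\in C^\infty(\R^d)$. Fix $\alpha\in(0,1)$ and $\delta\le\delta_0$ with $\omega(\delta)>0$. There are $c,C>0$, depending only on $d$, the basis, $\Gamma$, $\alpha$ and $\delta$, such that the following hold for $\eps\le c$.
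\begin{enumerate}
\item Under the assumptions, if $L\ge1/\eps$ and $s\ge C\sqrt\eps$, then $T=\widehat P$ has $\FDR+(1-\Power)\le\alpha$.
\item In white noise, if $L\ge C\eps^{-2}$ and $s\le c\sqrt\eps$, then every algorithm has $\FDR+(1-\Power)\ge\frac12$ for some image satisfying the assumptions.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendices~\ref{app:lower} and~\ref{app:cubes}.\end{proof}

We finally state the geometric result behind Theorem~\ref{thm:upper}. Extend a packing $P$ of discs to a packing $\bar P$ of the plane to which no disc can be added. The Voronoi cell $V_p$ of each $p\in\bar P$ lies in $B(p,1)$. By the classical local form of Thue's theorem~\cite{LFT}, $|V_p|\ge v$, with equality only for a regular hexagon circumscribed about the disc. Hence the \emph{excess area}
\[
\mu(A)=\sum_{p\in\bar P\cap A}|V_p|-v\,\#(P\cap A)
\]
is a nonnegative measure.

\begin{theorem}[Sharp stability of the hexagonal packing]\label{thm:thue}
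There is an absolute constant $C$ such that, for every packing $P$ of discs, every $o\in\R^2$ and every $r\ge1$, some lattice $\Lambda$ satisfies
\[
\sum_{p\in P\cap B(o,r)}\dist(p,\Lambda)^2+\sum_{\lambda\in\Lambda\cap B(o,r)}\min\{1,\dist(\lambda,P)\}^2\le C\,\mu\big(B(o,Cr)\big)^2 .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:thue}.\end{proof}

Under Assumption~1, a typical ball of radius $r$ has excess area $O(\eps r^2)$. Its centers are therefore within $O(\eps r)$ of one lattice, in root mean square.

\section{Examples}

The conditions on $\omega$ hold for natural bases of any size. These include the Fourier--Bessel functions~\cite{ZS} used in the simulations of~\cite{Eldar}.

\begin{claim}\label{cl:bases}
If $K$ is the disc and $\V$ is spanned by Fourier--Bessel functions (Dirichlet eigenfunctions of $K$, extended by zero), then $\omega(t)\ge\rho t$ for some $\rho>0$. If $K$ is the cube and the $\psi_j\in C^\infty(\R^d)$ are real analytic inside $K$, then $\omega(t)>0$ for all $t$.
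\end{claim}
\begin{proof}See Appendix~\ref{app:bases}.\end{proof}

To see that Theorem~\ref{thm:thue} is sharp, cut $\Lambda_0$ between two rows next to the origin and pull the halves apart by $t\le1/10$. The excess area in $B(0,Cr)$ is $O(tr)$. No lattice fits both halves to better than order $t$ (Claim~\ref{cl:metric}), so for large $r$ the left-hand side is at least $ct^2r^2$. The bound is thus attained for every size of the excess up to order $r$, beyond which it is trivial.

The lower bounds come from two similar arrangements. Grains of side $1/\eps$ can be rotated independently, which gives the term $\eps\sqrt{\log(1/\eps)}$. Blocks of side $\delta/\eps$ can be shifted independently by $\delta$, which gives the term $\eps\delta^{-2}$.

\section{Discussion and future research}

We have shown that the limit of object detection depends on the density and the shape of the objects, and that it tends to zero at close packing. The results concern the positions only; the coefficients of an individual object remain buried in noise. Our constants are not optimized, and we have not tested the algorithm on data. In particular, the theorems do not say how much is gained at the densities of present cryo-EM samples.

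Several questions remain open. Real particles are neither perfectly round nor of equal size, and it would be useful to know how the critical SNR depends on these deviations. For balls in $\R^3$, the case relevant to tomography, densest packings are not unique, so no single lattice can play the role it has in Theorem~\ref{thm:thue}. For cubes, we have neither an efficient algorithm nor the sharp dependence on $\delta$.

\begin{appendices}

\section{Auxiliary claims}

The letters $c,C$ denote positive constants that may change between occurrences, $\asymp$ denotes equality up to such constants, and $\avg_A$ is the average over $A$. Put
\[
\varsigma=\sigma(\sigma+a),\qquad \nu=\E S^z(0)\le M\sigma^2,\qquad \bar S=S^y-S^x-\nu .
\]
In the proofs we regard these fields as defined on all of $\R^d$. The field $\bar S$ is centered. Since $\psi_j\in H^1$, we have $\|\psi_j(\cdot-t)-\psi_j\|\le C|t|$, and we may take $S^y$ to be continuous.

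\begin{claim}[Fluctuations of sums of scores]\label{cl:noise}
Let $p_m,p_m'$ be finitely many points. Suppose that $|p_m-p_m'|$, and the number of points $p_m$ in any unit ball, are bounded by a constant. Let $w_m,w_m'\in[0,1]$ and $\Delta_m=|p_m-p_m'|+|w_m-w_m'|$. Then, for $q\ge2$,
\[
\Big\|\sum_m\big(w_m\bar S(p_m)-w_m'\bar S(p_m')\big)\Big\|_{L^q}\le C\varsigma\big(\sqrt q\,\|\Delta\|_2+q\|\Delta\|_\infty\big).
\]
\end{claim}
\begin{proof}
The sum equals $\langle z,Az\rangle-\E\langle z,Az\rangle+2\langle z,Ax\rangle$, where $A=\sum_m(w_m\Pi_{p_m}-w_m'\Pi_{p_m'})$. The $m$th term of $A$ has rank at most $2M$ and norm at most $C\Delta_m$, and it acts within a ball of bounded radius about $p_m$. Splitting the indices into boundedly many classes with disjoint balls gives
\[
\|A\|\le C\|\Delta\|_\infty,\qquad \|A\|_{\rm HS}\le C\|\Delta\|_2,\qquad \|Ax\|\le Ca\|\Delta\|_2 .
\]
By diagonalization and Bernstein's inequality, the centered quadratic term has $L^q$ norm at most $C\sigma^2(\sqrt q\|A\|_{\rm HS}+q\|A\|)$. The linear term has $L^q$ norm at most $C\sigma\sqrt q\|Ax\|$.
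\end{proof}

In the rest of this appendix and in Appendix~\ref{app:thue}, $x$ and $y$ denote points of the plane, and all constants are absolute. For $r\ge1$, define a metric on lattices by
\[
D_{x,r}(\Lambda,\Lambda')=\min\Big\{1,\ \inf_g\big(|g(x)-x|+r|\theta_g|\big)\Big\},\qquad D_x=D_{x,1}.
\]
Here $g$ ranges over the orientation-preserving rigid motions carrying $\Lambda$ to $\Lambda'$, and $\theta_g$ is the rotation angle of $g$.

The \emph{wave vectors} of $\Lambda$ are the six shortest nonzero $k$ for which $e^{ik\cdot x}$ is constant on $\Lambda$. They form a regular hexagon on the circle $\mathbb S$ of radius $\kappa=4\pi/\sqrt3$. The \emph{plane waves} of $\Lambda$ are $e^\Lambda_k(x)=e^{ik\cdot(x-\lambda)}$, where $\lambda$ is any point of $\Lambda$. If three wave vectors sum to zero, then the product of their plane waves is identically $1$.

\begin{claim}[Comparing lattices]\label{cl:metric}
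The following hold for every pair $\Lambda,\Lambda'$.
\begin{enumerate}
\item[(i)] $D_y\le D_{y,r}\le(1+|x-y|/r)D_{x,r}$ and $\min\{1,r\angle\}\le D_{x,r}$.
\item[(ii)] Let $k_1,k_2$ be wave vectors of $\Lambda$ at $120^\circ$, and let $k_j'$ be their images under a smallest rotation making $\Lambda$ parallel to $\Lambda'$. Then
\[
D_{x,r}\asymp\min\Big\{1,\ r\angle+\sum_{j=1,2}\big|e^\Lambda_{k_j}(x)-e^{\Lambda'}_{k_j'}(x)\big|\Big\}.
\]
\item[(iii)] $D_{x,r}\le C\avg_{y\in B(x,r/2)}D_y$.
\item[(iv)] If the vertices of a unit triangle of $\Lambda$ in $B(x,2)$ are within $t$ of $\Lambda'$, then $D_x\le Ct$.
\end{enumerate}
\end{claim}
\begin{proof}
Part (i) follows from $|g(y)-y|\le|g(x)-x|+|\theta_g||x-y|$ and $|\theta_g|\ge\angle$.

For (ii), let $g$ have the stated rotation. Then $e^{\Lambda'}_{k_j'}(x)=e^\Lambda_{k_j}(x)e^{-ik_j'\cdot(g(x)-x)}$. We may change $g(x)$ by any period of $\Lambda'$, and $k_1',k_2'$ generate the dual lattice. Hence the least value of $|g(x)-x|$ is comparable to the sum in (ii). Every other admissible rotation has angle at least $\pi/6$.

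For (iii), the ratio of two corresponding plane waves at $y$ is $e^{i(b+q\cdot(y-x))}$ with $|q|\asymp\angle$. Its average distance from $1$ over $B(x,r/2)$ is at least $c\min\{1,r|q|\}$, and also at least $|e^{ib}-1|-r|q|$. Now apply (ii).

For (iv), if $t$ is small, the three nearby points of $\Lambda'$ form a unit triangle. The motion carrying one triangle to the other carries $\Lambda$ to $\Lambda'$.
\end{proof}

\begin{claim}[Local lattices]\label{cl:local}
There are a constant $R\ge10$ and a measurable family of lattices $\Lambda_x$, $x\in\R^2$, such that, with $\m(x)=\mu(B(x,R))$:
\begin{enumerate}
\item[(i)] $\dist(p,\Lambda_x)\le C\m(x)$ for $p\in P\cap B(x,5)$, and $\min\{1,\dist(\lambda,P)\}\le C\m(x)$ for $\lambda\in\Lambda_x\cap B(x,5)$.
\item[(ii)] $D_x(\Lambda_x,\Lambda_y)\le C\m(x)$ whenever $|x-y|\le1$.
\end{enumerate}
\end{claim}
\begin{proof}
Let $x\in\Z^2$ and $E=\mu(B(x,R-3))$. We prove (i) with radius $10$ in place of $5$ and with $E$ in place of $\m(x)$. Assigning to every point the lattice of a nearest integer point then gives (i), and (ii) follows from Claim~\ref{cl:metric}(iv).

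We may assume that $E$ is smaller than a suitable constant, as otherwise any lattice will do. Then $P$ and $\bar P$ agree in $B(x,R-3)$. If $|V_p|=v$, then $p$ has six neighbors forming a regular unit hexagon, and all other centers are at distance at least $\sqrt3$. By compactness, if $|V_p|-v$ is small enough, then $B(p,3/2)$ contains exactly six other centers, they are as close as we wish to such a hexagon, and they determine $V_p$.

Let these neighbors be at distances $1+g_i$ from $p$. Moving the $i$th side of $V_p$ inward by $g_i/2$, for every $i$, removes area at least $c\max_ig_i$. What remains is a hexagon circumscribed about the disc, which has area at least $v$. Hence $g_i\le CE$. Consecutive neighbors of $p$ are neighbors of each other, so the six triangles at $p$ are unit equilateral triangles up to an error $CE$.

Fit a lattice to the hexagon around the center nearest to $x$, and proceed from neighbor to neighbor. If $R$ is large enough, a bounded number of steps shows that every lattice point in $B(x,11)$ is within $CE$ of $P$. Conversely, each $p\in P\cap B(x,10)$ is within $1/\sqrt3$ of one of these lattice points. Since $1/\sqrt3+CE<1$, it is the center matched to that point.
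\end{proof}

The next claim is a local version of the linearity test of Blum, Luby and Rubinfeld~\cite{BLR}.

\begin{claim}[Approximate characters]\label{cl:blr}
Let $g_1,g_2,g$ be measurable functions of modulus one with $\iint_{[-10,10]^2}|g_1(t)g_2(t')-g(t+t')|\le\eta$. Then there are $\xi\in\R$ and constants $c_1,c_2$ of modulus one such that $\int_{-1}^1|g_j(t)-c_je^{i\xi t}|\,dt\le C\eta$ for $j=1,2$.
\end{claim}
\begin{proof}
We may assume that $\eta$ is small. For $h\in[0,2]$, comparing the arguments $(t+h,t')$ and $(t,t'+h)$ gives
\[
\iint_{[-8,8]^2}\big|g_1(t+h)\overline{g_1(t)}-g_2(t'+h)\overline{g_2(t')}\big|\le2\eta .
\]
Let $X(h)$ be the average of $g_1(t+h)\overline{g_1(t)}$ over $[-8,8]$. Then $X$ is continuous, $X(0)=1$, and
\begin{equation}\label{eq:X}
\int_{-8}^8|g_j(t+h)-X(h)g_j(t)|\,dt\le C\eta,\qquad j=1,2 .
\end{equation}
It follows that $|X|=1+O(\eta)$, and that $X(h+h')=X(h)X(h')+O(\eta)$ when $h+h'\le2$. By continuity, the argument $\varphi$ of $X$ with $\varphi(0)=0$ is additive up to $O(\eta)$.

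Put $\xi=\varphi(2)/2$, and let $m$ be the maximum of $|\varphi(h)-\xi h|$ on $[0,2]$. Replacing a maximizer $h$ by $2-h$ if necessary, we find $h\le1$ at which this quantity is at least $m-O(\eta)$. Its value at $2h$ shows that $m\ge2m-O(\eta)$. Thus $X(h)=e^{i\xi h}+O(\eta)$. Integrating~\eqref{eq:X} over $h$ yields $\iint_{[-1,1]^2}|g_j(t)e^{-i\xi t}-g_j(t')e^{-i\xi t'}|\le C\eta$, and it remains to fix a suitable $t'$.
\end{proof}

\section{Stability of the hexagonal packing}\label{app:thue}

We avoid any analysis of individual defects. The plane waves of all lattices, regardless of orientation, solve the same Helmholtz equation. We glue the waves of the local lattices into an approximate solution, and use the equation to transport their phases over long distances.

\subsection{Glued plane waves}

Fix a smooth radial probability density $\chi$, supported in $B(0,1/2)$, with $\hat\chi\ge0$ and $\hat\chi(0)=1$. Put $\chi_w=w^{-2}\chi(\cdot/w)$. For a $1$-Lipschitz function $\zeta:\mathbb S\to[0,1]$, define
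\[
u_\Lambda=\sum_q\zeta(q)e^\Lambda_q,\qquad U(x)=\int\chi(x-y)\,u_{\Lambda_y}(x)\,dy,
\]
where $q$ runs over the wave vectors of $\Lambda$. The values and gradients of $u_\Lambda$ and $u_{\Lambda'}$ at $x$ differ by at most $CD_x(\Lambda,\Lambda')$. Moreover, $(\Delta+\kappa^2)u_\Lambda=0$, and $\nabla\chi$ and $\Delta\chi$ have integral zero. Claim~\ref{cl:local}(ii) therefore gives, at every point $x$,
\begin{equation}\label{eq:U}
|U|\le6,\qquad |U-u_{\Lambda_x}|+|\nabla U-\nabla u_{\Lambda_x}|+|(\Delta+\kappa^2)U|\le C\m(x).
\end{equation}
Here and below, the lattice in a subscript is held fixed when differentiating.

For $k\in\mathbb S$ and $w\ge1$, let $F=\chi_w*(Ue^{-ik\cdot x})$. By~\eqref{eq:U},
\begin{equation}\label{eq:transport}
2|k\cdot\nabla F|\le|\Delta F|+C\chi_w*\m .
\end{equation}
Replacing $U$ by $u_\Lambda$ in the definition of $F$ gives
\[
F_\Lambda(x)=\sum_q\zeta(q)\,\hat\chi(w(q-k))\,e_q^\Lambda(x)e^{-ik\cdot x}.
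\]
Since $|U(x)-u_\Lambda(x)|\le C\int\chi(x-y)D_y(\Lambda_y,\Lambda)\,dy$, we have, for $n=0,1,2$,
\begin{equation}\label{eq:approx}
|\nabla^n(F-F_\Lambda)(x)|\le Cw^{-n}\avg_{y\in B(x,w)}D_y(\Lambda_y,\Lambda).
\end{equation}

\subsection{An estimate in the mean}

Let $R_1=100R$ and
\[
\Phi(x,r)=\min_\Lambda\ \avg_{y\in B(x,r)}D_y(\Lambda_y,\Lambda).
\]
The space of lattices is compact and the average is continuous in $(x,\Lambda)$. We may therefore choose minimizers $\Lambda(x,r)$ measurably in $x$.

\begin{lemma}\label{lem:L1}
There is a constant $C_*$ such that $\Phi(x,r)\le C_*\,\mu(B(x,R_1r))/r$ for all $x$ and all $r\ge1$.
\end{lemma}
\begin{proof}
Let $\gamma_0$ be a small constant. For $r\le\gamma_0^{-8}$, the inequality holds with some $C_*\ge\gamma_0^{-2}$, by applying Claim~\ref{cl:local}(ii) along chains of unit steps. We show that for $r>\gamma_0^{-8}$, the inequality at scale $w=\gamma_0r$, for all centers, implies the inequality at scale $r$. The constants $c,C$ below depend on neither $\gamma_0$ nor $C_*$.

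Take the center to be $0$, and put
\[
E=\mu(B(0,R_1r)),\qquad\beta=C_*E/r,\qquad\eta=\gamma_0\beta .
\]
We may assume $\beta<1$. It suffices to prove that $\Phi(0,r)\le C\eta$.

\emph{Step 1: the smaller scale.} For $x\in\mathcal B=B(0,20r)$, write $\Phi(x)=\Phi(x,w)$ and $\Lambda(x)=\Lambda(x,w)$. The induction hypothesis and Fubini's theorem give
\begin{equation}\label{eq:Phi}
\sup_{\mathcal B}\Phi\le\beta/\gamma_0,\qquad \avg_{\mathcal B}\Phi\le C\eta .
\end{equation}
If $|x-y|\le w$, then $B(x,w)\cap B(y,w)$ contains a ball of radius $w/2$. By Claim~\ref{cl:metric}(i),(iii),
\begin{equation}\label{eq:neigh}
D_{y,w}(\Lambda(x),\Lambda(y))\le C(\Phi(x)+\Phi(y)).
\end{equation}
Applying this along a chain of at most $C/\gamma_0$ points yields
\begin{equation}\label{eq:crude}
\min\{1,w\angle(\Lambda(x),\Lambda(x'))\}\le C\beta/\gamma_0^2\qquad(x,x'\in\mathcal B).
\end{equation}
Also, \eqref{eq:neigh} gives $D_y(\Lambda_y,\Lambda(y))\le D_y(\Lambda_y,\Lambda(x))+C(\Phi(x)+\Phi(y))$. Averaging over $x\in B(y,w)$ and then over $y$, we obtain
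\begin{equation}\label{eq:micro}
\avg_{y\in B(0,r)}D_y(\Lambda_y,\Lambda(y))\le C\eta .
\end{equation}

\emph{Step 2: one orientation occupies a fixed fraction of the ball.} Take $\zeta\equiv1$, and write $F^k$ for $F$. Since $|\Delta F^k|\le Cw^{-2}$, \eqref{eq:transport} shows that along any segment in $\mathcal B$ parallel to $k$, the function $F^k$ varies by at most
\[
C(E/w+r/w^2)\le C\gamma_0\le1/4 .
\]
Let $G_k$ be the set of $x\in B(0,r)$ such that $\Phi(x)\le c_0$ and $\Lambda(x)$ has a wave vector within $c_0/w$ of $k$. For a small absolute $c_0$, \eqref{eq:approx} gives $|F^k|\ge3/4$ on $G_k$, since the other five terms of $F_{\Lambda(x)}$ are $O(1/w)$. By~\eqref{eq:Phi}, $\Phi\le c_0$ on at least half of $B(0,r)$. Hence
\begin{equation}\label{eq:Glow}
\int_{\mathbb S}|G_k|\,dk\ge cr^2/w .
\end{equation}

For fixed $x$, we have $|F^k(x)|=|\hat f(k)|$, where $f=\chi_w\,U(x+\cdot)$ is supported in $B(0,w)$. The trace inequality gives
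\[
\int_{\mathbb S}|F^k(x)|^2dk\le C\|\hat f\|_2\big(\|\hat f\|_2+\|\nabla\hat f\|_2\big)\le Cw\|f\|_2^2\le C/w .
\]
Let $h(k)$ be the transversal measure of the set of lines parallel to $k$ that meet $B(0,r)$ and on which $|F^k|\ge1/2$ throughout $\mathcal B$. Then $rh(k)\le C\int_{\mathcal B}|F^k|^2$, and so $\int_{\mathbb S}h\le Cr/w$.

Every point of $G_k$ lies on such a line. Furthermore, $G_k=G_{k'}$, where $k'$ is $k$ rotated by $60^\circ$. Hence $|G_k|\le Ch(k)h(k')$, which implies $\int_{\mathbb S}|G_k|^{1/2}dk\le Cr/w$. Comparing with~\eqref{eq:Glow}, we find $k$ for which $G=G_k$ has area at least $cr^2$.

\emph{Step 3: three transported phases.} Fix $x_0\in G$, and wave vectors $k_1,k_2,k_3$ of $\Lambda(x_0)$ with sum zero. Let $q_j(x)$ be their images under a smallest rotation making $\Lambda(x_0)$ parallel to $\Lambda(x)$. Define
\[
\vartheta=|q_j-k_j|,\qquad b=(1-\vartheta)_+\,\hat\chi(w(q_j-k_j)),\qquad z_j(x)=e_{q_j(x)}^{\Lambda(x)}(x)\,e^{-ik_j\cdot x}.
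\]
The functions $\vartheta$ and $b\ge0$ do not depend on $j$. We have $|z_j|=1$ and $z_1z_2z_3=1$. On $G$ we have $w\vartheta\le2c_0$, so $b\ge3/4$ there.

Let $F_j$ be the function $F$ for $k=k_j$ and $\zeta(q)=(1-|q-k_j|)_+$. Only the term $q=q_j(x)$ of $F_{\Lambda(x)}$ can be nonzero. Since $\hat\chi$ decays rapidly, $(w\vartheta)^nb\le C\min\{1,w\vartheta\}$ for $n=1,2$. Thus \eqref{eq:approx}, \eqref{eq:Phi} and~\eqref{eq:crude} give, on $\mathcal B$,
\begin{equation}\label{eq:Fj}
|F_j-bz_j|\le C\Phi,\qquad|\nabla^nF_j|\le Cw^{-n}\beta/\gamma_0^2\quad(n=1,2).
\end{equation}
Inserting the second bound in~\eqref{eq:transport}, we get
\begin{equation}\label{eq:small}
r\avg_{\mathcal B}|k_j\cdot\nabla F_j|\le C\Big(\frac Er+\frac{\beta}{\gamma_0^4r}\Big)\le C\eta .
\end{equation}

Introduce the coordinates $t_j=k_j^\perp\cdot x/(\kappa r)$, where $\perp$ denotes rotation by $90^\circ$. They satisfy $t_1+t_2+t_3=0$. The parallelogram $|t_1|,|t_2|<10$ lies in $\mathcal B$. Write $f\approx g$ if the average of $|f-g|$ over it is at most $C\eta$. By~\eqref{eq:Fj}, \eqref{eq:small} and the Poincar\'e inequality on the chords parallel to $k_j$, there are functions $f_j$ of one variable with
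\[
bz_j\approx F_j\approx f_j(t_j).
\]
In particular, $|f_1(t_1)|\approx b\approx|f_2(t_2)|$, so $b\approx b_0$ for a constant $b_0$. Since $|G|\ge cr^2$, we have $b_0\ge3/4-C\eta\ge1/2$. Consequently $z_j\approx g_j(t_j)$, where $g_j=f_j/|f_j|$ (and $g_j=1$ where $f_j=0$). It follows that $g_1(t_1)g_2(t_2)g_3(-t_1-t_2)\approx1$. Claim~\ref{cl:blr} now gives $\xi,c_1,c_2$ with
\begin{equation}\label{eq:char}
\avg_{|t_1|,|t_2|\le1}\big|z_j-c_je^{i\xi t_j}\big|\le C\eta,\qquad j=1,2 .
\end{equation}

\emph{Step 4: the lattice.} Let $\varphi$ be a fixed smooth function of $(t_1,t_2)$, supported in $(-1,1)^2$, with integral one. Integration by parts and~\eqref{eq:char} give
\[
\int\varphi\,e^{-i\xi t_1}\partial_{t_1}F_1=\int(i\xi\varphi-\partial_{t_1}\varphi)\,e^{-i\xi t_1}F_1=i\xi\,(b_0c_1+O(\eta))+O(\eta).
\]
By~\eqref{eq:Fj}, the left-hand side is $O(\beta/\gamma_0^3)$. Hence $|\xi|\le C\beta/\gamma_0^3$, and $(|\xi|+\xi^2)/r\le C\eta$.

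Let $k_j'$ be the vector $k_j+\xi k_j^\perp/(\kappa r)$, rescaled to length $\kappa$. These vectors are obtained from the $k_j$ by a common rotation of size $O(\eta)$. Let $\Lambda$ be the lattice with these wave vectors and with $e^\Lambda_{k_j'}(0)=c_j$ for $j=1,2$. On $B(0,r)$,
\[
e^\Lambda_{k_j'}(x)=c_je^{i\xi t_j}e^{ik_j\cdot x}+O(\xi^2/r).
\]
The set where $b<1/4$ has area at most $C\eta r^2$. Outside it $w\vartheta\le C$, so~\eqref{eq:crude} gives $\vartheta\le C\beta/(\gamma_0^2w)\le C\eta$. Claim~\ref{cl:metric}(ii) and~\eqref{eq:char} therefore yield $\avg_{x\in B(0,r)}D_x(\Lambda(x),\Lambda)\le C\eta$. Together with~\eqref{eq:micro}, this proves $\Phi(0,r)\le C\gamma_0\beta\le\beta$, provided $\gamma_0$ is small enough.
\end{proof}

\subsection{The estimate in mean square}

We pass from $L^1$ to $L^2$ by integrating along lines in several directions, as in Strauss's inequality~\cite{Strauss}.

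\begin{lemma}\label{lem:L2}
For every $o$ and $r\ge1$, some lattice $\Lambda$ satisfies
\[
\int_{B(o,r)}\big(D_y(\Lambda_y,\Lambda)^2+\m(y)^2\big)\,dy\le C\mu\big(B(o,20R_1r)\big)^2 .
\]
\end{lemma}
\begin{proof}
After renaming the radius, it suffices to bound the integral over $B(0,r/2)$ by $CE^2$, where $E=\mu(B(0,10R_1r))$. On $B(0,r)$ we have $\m\le E$ and $\int\m\le CE$, so $\int\m^2\le CE^2$. As $D_y\le1$, we may assume that $E\le c_0r$ for a small constant $c_0$. Let $\Lambda=\Lambda(0,2r)$ and $\theta(y)=\angle(\Lambda_y,\Lambda)$. By Lemma~\ref{lem:L1},
\begin{equation}\label{eq:L1use}
\int_{B(0,2r)}D_y(\Lambda_y,\Lambda)\,dy\le CrE .
\end{equation}

For dyadic $w\in[1,r]$, put $m_w(y)=\mu(B(y,R_1w))$. Call $y\in B(0,r)$ \emph{good} if $m_w(y)\le c_0w$ for all such $w$, and \emph{bad} otherwise. By the Vitali covering lemma, the bad points are covered by balls whose radii sum to at most $CE$. These balls have total area at most $CE^2$, and the lines of a given direction that meet them have transversal measure at most $CE$.

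Let $y$ be good. Claim~\ref{cl:local}(ii) and Lemma~\ref{lem:L1} give $\angle(\Lambda_y,\Lambda(y,1))\le Cm_1(y)$. For $2w\le r$, Lemma~\ref{lem:L1} and Claim~\ref{cl:metric}(iii) give
\[
D_{y,w}\big(\Lambda(y,w),\Lambda(y,2w)\big)\le Cm_{2w}(y)/w<1 ,
\]
so the angle between these two lattices is at most $Cm_{2w}(y)/w^2$. In the same way, \eqref{eq:L1use} shows that the lattice of the largest dyadic scale makes an angle at most $CE/r^2$ with $\Lambda$. Hence
\[
\theta(y)\le C\sum_w\frac{m_w(y)}{w^2}+\frac{CE}{r^2}.
\]
We have $\int_{B(0,r)}m_w\le Cw^2E$, and $m_w\le\min\{E,w\}$ on the good set. The term with index $w$ thus has squared $L^2$ norm at most $C\min\{E,E^2\}/w$ on that set. Summing the norms,
\begin{equation}\label{eq:theta}
\int_{\rm good}\theta^2\le C\min\{E,E^2\}.
\end{equation}

Let $k_1,k_2,k_3$ be wave vectors of $\Lambda$ with sum zero, and let $q_j(y)$ be the corresponding wave vectors of $\Lambda_y$. Let $U_j$ be the function $U$ for $\zeta(q)=(1-|q-k_j|)_+$. Put
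\[
A_j=U_j\,\overline{e^\Lambda_{k_j}},\qquad z_j(y)=e^{\Lambda_y}_{q_j(y)}(y)\,\overline{e^\Lambda_{k_j}(y)},\qquad \alpha_j=|A_j-1| .
\]
Note that $k_j\cdot(q_j-k_j)=-\frac12|q_j-k_j|^2$. Hence~\eqref{eq:U} gives
\[
|A_j-z_j|\le C(\theta+\m),\qquad|k_j\cdot\nabla A_j|\le C(\theta^2+\m).
\]
In particular, $\int_{B(0,r)}\alpha_j\le CrE$ by~\eqref{eq:L1use}.

Consider a chord of $B(0,r)$ that is parallel to $k_j$ and meets $B(0,r/2)$, and let $H_j\le7$ be the supremum of $\alpha_j$ on it. If the chord contains only good points, then $H_j$ is at most the integral of $\alpha_j/r+C(\theta^2+\m)$ along it. Integrating over the chords and using~\eqref{eq:theta}, we obtain $\int H_j\le CE$. Therefore, for $i\ne j$,
\[
\int_{B(0,r/2)}\alpha_i\alpha_j\le C\int H_i\int H_j\le CE^2 .
\]
Finally, $z_1z_2z_3=1$ implies $\alpha_1\le\alpha_2+\alpha_3+C(\theta+\m)$. Hence $\alpha_1^2\le2\alpha_1(\alpha_2+\alpha_3)+C(\theta+\m)^2$, and likewise for $\alpha_2$. By Claim~\ref{cl:metric}(ii),
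\[
D_y(\Lambda_y,\Lambda)^2\le C\sum_{i\ne j}\alpha_i\alpha_j+C(\theta^2+\m^2).
\]
We integrate this over the good points, and use $D_y\le1$ on the bad ones.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:thue}]
Apply Lemma~\ref{lem:L2} with radius $r+1$. By Claim~\ref{cl:local}(i), for $p\in P$ and $y\in B(p,1/2)$,
\[
\dist(p,\Lambda)\le C\big(\m(y)+D_y(\Lambda_y,\Lambda)\big).
\]
The same bound holds for $\min\{1,\dist(\lambda,P)\}$ when $\lambda\in\Lambda$ and $y\in B(\lambda,1/2)$. In each family the balls are disjoint, so squaring and integrating proves the theorem.
\end{proof}

\section{FDR control and power for discs}\label{app:upper}

We return to the notation of~\eqref{eq:model}. Until the last paragraph of this appendix, constants depend only on the basis and $\Gamma$.

Consider a square with center $o$ and side $\ell\ge10$. Put $R_2=80R_1$ and $E=\mu(B(o,R_2\ell))$. Let $\Lambda^*$ be the lattice of Lemma~\ref{lem:L2} for $B(o,4\ell)$; it does not depend on the noise. As in the preceding proof,
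\begin{equation}\label{eq:star}
\sum_{|\tau_i-o|\le3\ell}\dist(\tau_i,\Lambda^*)^2\le CE^2 .
\end{equation}
We abbreviate $D(\Lambda)=D_{o,\ell}(\Lambda,\Lambda^*)$.

\begin{claim}[The clean score]\label{cl:clean}
There is a number $J_0$ such that, for every lattice $\Lambda$,
\[
c\ell^2D(\Lambda)^2-C(E^2+1)\le\frac{J_0-J^x(\Lambda)}{a^2}\le C\big(\ell^2D(\Lambda)^2+E^2+1\big).
\]
\end{claim}
\begin{proof}
Put $t_i=\dist(\tau_i,\Lambda)$, $\phi_i=\phi(\tau_i)$ and $\Sigma=\sum_i\phi_i^2t_i^2$. For $|\tau_i-o|\le3\ell$ we have $t_i\le\dist(\tau_i,\Lambda^*)+CD(\Lambda)$. In the other direction, Claims~\ref{cl:local}(i) and~\ref{cl:metric}(iv) give, at every point $u$,
\[
D_u(\Lambda_u,\Lambda)\le C\m(u)+C\sum_{|\tau_i-u|\le3}t_i .
\]
We square this, integrate over $B(o,\ell/2)$, and apply Lemma~\ref{lem:L2} and Claim~\ref{cl:metric}(iii). Together with~\eqref{eq:star}, the result is
\begin{equation}\label{eq:Sigma}
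c\ell^2D(\Lambda)^2-CE^2\le\Sigma\le C\big(\ell^2D(\Lambda)^2+E^2\big).
\end{equation}

Let $\tilde x=\sum_i\phi_ix_i$ and $J_0=\|\tilde x\|^2$. Then
\begin{equation}\label{eq:resid}
J_0-\sum_{\lambda\in\Lambda}\|\Pi_\lambda\tilde x\|^2=\dist(\tilde x,\V(\Lambda))^2\asymp a^2\Sigma .
\end{equation}
The lower bound follows by applying $\omega(t_i)\ge\rho t_i$ on each disc $\tau_i+K$. For the upper bound, translate $x_i$ to a nearest lattice point $\lambda_i$. This changes $x_i$ by at most $Cat_i$ in norm, and the supports of the changes have bounded overlap.

It remains to compare $\Pi_\lambda\tilde x$ with $\phi(\lambda)\Pi_\lambda x$. Their difference is $\sum_i(\phi_i-\phi(\lambda))\Pi_\lambda x_i$. A term vanishes unless $|\lambda-\tau_i|<1$ and $|\tau_i-o|\le3\ell$. Each term has norm at most $Cat_i/\ell$. Indeed, if $\lambda=\lambda_i$, then $|\phi_i-\phi(\lambda)|\le t_i/\ell$. Otherwise $\Pi_\lambda$ annihilates the translated object, so $\|\Pi_\lambda x_i\|\le Cat_i$. Moreover, both $\Pi_\lambda\tilde x$ and $\phi(\lambda)\Pi_\lambda x$ have norm at most $Ca(\phi_i+1/\ell)$ whenever $|\lambda-\tau_i|<1$. Hence
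\[
\Big|J^x(\Lambda)-\sum_\lambda\|\Pi_\lambda\tilde x\|^2\Big|\le Ca^2\sum_{|\tau_i-o|\le3\ell}\Big(\phi_i+\frac1\ell\Big)\frac{t_i}\ell\le Ca^2\big(\sqrt\Sigma+1\big).
\]
Combining this with~\eqref{eq:Sigma} and~\eqref{eq:resid} proves the claim.
\end{proof}

\begin{claim}[Fitting one square]\label{cl:fit}
There is $c_0\in(0,1)$ with the following property. Let $t\le1/2$ and $2\le m\le\ell$, and suppose that $E+1\le c_0t\ell$. Outside an event of probability at most
\[
\frac{C}{\ell}\Big(\frac1s+\frac1{\sqrt s}\Big)\Big(\frac1t+\sqrt{\log m}\Big),
\]
we have $J^y(\Lambda)<J^y(\Lambda')$ for all lattices with $D(\Lambda')\le c_0t$, $D(\Lambda)\ge t$ and $\angle(\Lambda,\Lambda^*)\le m/\ell$.
\end{claim}
\begin{proof}
For small $c_0$, Claim~\ref{cl:clean} gives $J^x(\Lambda')-J^x(\Lambda)\ge c_1a^2\ell^2D(\Lambda)^2$ for all such pairs, with a constant $c_1>0$. Let
\[
Z(\Lambda)=J^y(\Lambda)-J^x(\Lambda)=\sum_\lambda\phi(\lambda)^2\big(\bar S(\lambda)+\nu\big).
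\]
We claim that, for any two lattices and $4\le q\le\ell^2$,
\begin{equation}\label{eq:incr}
\|Z(\Lambda)-Z(\Lambda')\|_{L^q}\le C\sqrt q\,\varsigma\ell\,D_{o,\ell}(\Lambda,\Lambda').
\end{equation}
If $D_{o,\ell}<1$, pair the lattice points by the optimal rigid motion. There are $O(\ell^2)$ relevant pairs. In each, the points differ by $O(D_{o,\ell})$ and the weights by $O(D_{o,\ell}/\ell)$. This bounds the terms with $\nu$, and Claim~\ref{cl:noise} bounds the rest. If $D_{o,\ell}=1$, apply Claim~\ref{cl:noise} to each lattice separately with $w_m'=0$, and use $\sum_\lambda\phi(\lambda)^2=v^{-1}\int\phi^2+O(\ell)$.

Lattices have three parameters, so a $D_{o,\ell}$-ball of radius $u\le1/2$ is covered by $C8^n$ balls of radius $2^{-n}u$. Since $\sum_n8^{n/q}2^{-n}\le C$ for $q\ge4$, chaining~\eqref{eq:incr} shows that the oscillation of $Z$ on this ball has $L^q$ norm at most $C\sqrt q\,\varsigma\ell u$.

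We use this with $q=4$ on the balls about $\Lambda^*$ of radii $t,2t,4t,\dots$, up to $1/2$. We also use it with $q=4+\log m$ on $Cm$ balls of radius $1/2$ covering $\{\angle(\Lambda,\Lambda^*)\le m/\ell\}$, whose centers are handled by~\eqref{eq:incr}. This yields
\[
\E\,\Xi\le C\varsigma\ell\Big(\frac1t+\sqrt{\log m}\Big),\qquad \Xi=\sup_{\angle(\Lambda,\Lambda^*)\le m/\ell}\frac{|Z(\Lambda)-Z(\Lambda^*)|}{\max\{t,D(\Lambda)\}^2}.
\]
The conclusion holds whenever $2\Xi<c_1a^2\ell^2$. Since $\varsigma/a^2=1/s+1/\sqrt s$, Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\gamma$ be small and $\eps\le\gamma^4\delta^2/4$. Then $s_0\le1$, $\eps\ell_2^2\ge1$ and $\ell_2\ge\gamma^{-2}$. Assumption~1 and $L\ge1/\eps$ give
\[
\mu(\Omega)\le(L+2)^2-vN\le9\eps L^2 .
\]
Call a square of side $\ell\in\{\ell_1,\ell_2\}$ \emph{regular} if $B(o,R_2\ell)\subset\Omega$ and $E\le\eps\ell^2/\sqrt\gamma$. At each of the two levels, the regular squares cover all of $\Omega$ except for area $C\sqrt\gamma L^2$.

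Set $t=\eps\ell/\gamma$. Thus $t=\gamma$ for coarse squares, and $\gamma\delta/2\le t\le\gamma\delta$ for fine squares. In a regular square, $E+1\le2\sqrt\gamma\,t\ell\le c_0t\ell$, and some candidate $\Lambda'$ has $D(\Lambda')\le C\eps\ell\le c_0t$.

Consider a regular coarse square with lattice $\Lambda_1^*$, and its regular fine squares, with centers $o_2$ and lattices $\Lambda_2^*$. Every regular square has $E^2\le\gamma^3\ell^2$. Claim~\ref{cl:metric}(iii) and Lemma~\ref{lem:L2} therefore give
\[
\sum_{o_2}\ell_2^2\,D_{o_2,\ell_2}(\Lambda_1^*,\Lambda_2^*)^2\le C\gamma^3\ell_1^2 .
\]
We discard the fine squares for which this distance exceeds $1/4$. Over the whole image, they have area at most $C\gamma^3L^2$. In the remaining ones, $\angle(\Lambda_1^*,\Lambda_2^*)\le1/(4\ell_2)$.

Fix a remaining fine square. Apply Claim~\ref{cl:fit} to its coarse square with $m=\ell_1$, and to the fine square itself with $m=2$. The two exceptional events have total probability at most
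\[
\pi_0=C\gamma^{-3}s_0\big(1/s+1/\sqrt s\big).
\]
Suppose that neither occurs. The lattice selected in step~3 is then within angle $\gamma/\ell_1$ of $\Lambda_1^*$. So the search in step~4 includes a candidate with $D\le c_0t$, and all the lattices it examines are within angle $2/\ell_2$ of $\Lambda_2^*$. Hence the lattice it selects has $D<t\le\gamma\delta$.

By~\eqref{eq:Sigma}, the squared distances from the centers in the fine square to this lattice sum to at most $C\gamma^2\delta^2\ell_2^2$. Thus at most $C\gamma^2\ell_2^2$ of these centers are at distance $\delta$ or more from it. At most $C\ell_2\le C\gamma^2\ell_2^2$ others are within $\delta$ of the boundary of the square. All remaining centers in the square are detected. Summing over the squares,
\[
\E[N-W]\le C(\sqrt\gamma+\pi_0)L^2 .
\]
We always have $N\ge cL^2$ and $cL^2\le|T|\le(1+C/\ell_2)L^2/v$. In particular, $|T|-W\le N-W+C\gamma^2L^2$. It follows that $\FDR+(1-\Power)\le C(\sqrt\gamma+\pi_0)$.

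Choose $\gamma$ so that the first term is at most $\alpha/2$. If $s\ge C_1s_0$, then $s_0(1/s+1/\sqrt s)\le C_1^{-1}+C_1^{-1/2}$. The second term is therefore at most $\alpha/2$ for large $C_1$.
\end{proof}

\section{Lower bounds}\label{app:lower}

Throughout this appendix the noise is white. We use random images of the following form. Let $Q_b$ be disjoint open subsets of $\Omega$, called blocks. For each $b$, let $P_{b,1},\dots,P_{b,H}$ be packings of $n$ objects whose interiors lie in $Q_b$. Choose independent uniform labels $h_b\in\{1,\dots,H\}$. At each point of $P_{b,h_b}$, place $\pm a\psi_1$ with an independent uniform sign. Let $I_b$ be the mutual information between $h_b$ and $y$. By independence, only the restriction of $y$ to $Q_b$ contributes to $I_b$.

\begin{claim}\label{cl:fano}
There is an absolute integer $H_0$ with the following property. Suppose that $H\ge H_0$, that $I_b\le\frac1{100}\log H$ for all $b$, and that for $h\ne h'$ at most $10^{-6}n$ points of $P_{b,h}$ are within $2\delta$ of $P_{b,h'}$. Then every algorithm has $\FDR+(1-\Power)\ge\frac12$ on average over the random image.
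\end{claim}
\begin{proof}
Let $T_b=T\cap Q_b$. If $|T_b|\le48n$, let $\mathcal L_b$ be the set of labels $h$ for which $T_b$ detects at least $n/12$ points of $P_{b,h}$. Otherwise, let $\mathcal L_b$ be empty. For each $h\in\mathcal L_b$, choose one point of $T_b$ per detected center. The resulting subsets of $T_b$ have size at least $n/12$, and their pairwise intersections have size at most $10^{-6}n$. The union of $600$ of them would have more than $48n$ points, so $|\mathcal L_b|<600$. By Fano's inequality for lists,
\[
\mathbb P[h_b\in\mathcal L_b]\le\frac{I_b+\log2}{\log(H/600)}\le\frac1{12}
\]
when $H_0$ is large. If $|T|<4N$, at most $1/12$ of the blocks have $|T_b|>48n$. Hence $\E[W\mathbf 1_{|T|<4N}]\le3N/12$. If $|T|\ge4N$, at least $3/4$ of the detections are false. The average of $\FDR+(1-\Power)$ is therefore at least $3/4-1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
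It suffices to treat the two terms of $s_0$ separately, and we may assume $s\le1$. In both constructions we keep the blocks that lie inside $\Omega$. Their diameter is $O(1/\eps)$, so for $L\ge C\eps^{-2}$ the boundary costs at most $\eps/2$ in relative density.

\emph{Rotated grains.} Let the blocks be the squares of a tiling, with side $\ell=C_1/\eps$. For large $C_1$, every lattice has at least $n=\lceil(1-\eps/2)\ell^2/v\rceil$ discs inside a block. Let $H=\lfloor\ell^{1/4}\rfloor$. Let $P_{b,h}$ consist of $n$ such points of a fixed lattice through the center of the block, rotated about that center by $h\ell^{-1/2}$. Assumption~1 then holds.

Two labels differ by a rotation of angle $\theta\in[\ell^{-1/2},\ell^{-1/4}]$. For $\lambda\in\Lambda_0$,
\[
\dist(R_\theta\lambda,\Lambda_0)=\dist\big((R_\theta-I)\lambda,\Lambda_0\big).
\]
For $|\lambda|\le\ell$, the points $(R_\theta-I)\lambda$ are $\theta/2$-separated and lie in $B(0,\theta\ell)$. At most $C\theta^2\ell^2$ points of $\Lambda_0$ are near this ball, and each is within $2\delta$ of at most $C(\delta+\theta)^2/\theta^2$ of them. The total is $C(\delta+\theta)^2\ell^2$, which is below $10^{-6}n$ when $\delta_0$ and $\eps$ are small.

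Given the label, the density of the data in a block with respect to pure noise is
\begin{equation}\label{eq:lik}
\prod_{i=1}^ne^{-s/2}\cosh(\sqrt s\,Y_i),\qquad Y_i=\sigma^{-1}\langle y,\psi_1(\cdot-\tau_i)\rangle .
\end{equation}
Under pure noise its second moment is $(\cosh s)^n$. Thus $I_b\le n\log\cosh s\le ns^2/2$. Claim~\ref{cl:fano} applies when $s\le c\eps\sqrt{\log(1/\eps)}$.

\emph{Shifted blocks.} Let $H=H_0$, $g=9H_0\delta$ and $\ell=\lceil4g/\eps\rceil$. We take $\delta_0$ small enough that $g\le1$. Place a copy of $\{iu_1+ju_2:0\le i,j<\ell\}$ at each point of $(\ell+g)\Lambda_0$. Then $n=\ell^2$, and the relative density is $(1+g/\ell)^{-2}\ge1-\eps/2$.

Points in different copies differ by $\xi u_1+\xi'u_2$, where one coefficient has absolute value at least $1+g$, and the other is zero or has absolute value at least $1$. Since $\xi^2+\xi\xi'+\xi'^2\ge|\xi\xi'|$, their distance is at least $\sqrt{1+g}\ge1+g/3$. The copies can therefore be shifted independently by $tu_1$, $0\le t\le g/3$, and the regions $Q_b$ swept by their open discs are disjoint. Let label $h$ correspond to $t=3h\delta$. Different labels then have no points within $2\delta$ of each other.

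Let $p_t$ be the density~\eqref{eq:lik} for the shift $t$. Since $\psi_1\in H^1$, each $Y_i$ is almost surely absolutely continuous in $t$, and
\[
\partial_t\log p_t=\sum_i\sqrt s\,\tanh(\sqrt s\,Y_i)\,Y_i',\qquad Y_i'=-\sigma^{-1}\langle y,\partial_{u_1}\psi_1(\cdot-\tau_i)\rangle .
\]
The function $\partial_{u_1}\psi_1$ is supported in $K$ and orthogonal to $\psi_1$. Under $p_t$, the $Y_i'$ are thus independent centered Gaussians, independent of all the $Y_j$. Also $\E\tanh^2(\sqrt s\,Y_i)\le s(1+s)$. Hence $\partial_t\log p_t$ has second moment at most $Cns^2$, and
\[
\|p_t-p_{t'}\|_{L^1}\le C|t-t'|\,s\sqrt n .
\]
Let $\bar p$ be the average of the $H$ densities. Since $|p_{3h\delta}-\bar p|\le H\bar p$,
\[
I_b\le\frac1H\sum_h\int\frac{(p_{3h\delta}-\bar p)^2}{\bar p}\le\sum_h\|p_{3h\delta}-\bar p\|_{L^1}\le C\delta s\sqrt n .
\]
As $\sqrt n\le C\delta/\eps$, Claim~\ref{cl:fano} applies when $s\le c\eps\delta^{-2}$.
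\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cubes}, part 2]
With the same $H$, $g$ and $\ell$, tile space by boxes with sides $\ell+g,1,\dots,1$. Put a row of $n=\ell$ cubes in each box that lies in $\Omega$, shifted along its length by $3h\delta$. The last computation gives $I_b\le C\delta s\sqrt\ell$, so Claim~\ref{cl:fano} applies when $s\le c\sqrt\eps$.
\end{proof}

\section{FDR control and power for cubes}\label{app:cubes}

\begin{proof}[Proof of Theorem~\ref{thm:cubes}, part 1]
Put $n=L^d$, so that $\eps n\ge1$. Let $Z^*$ be the supremum of $|\sum_{p\in P'}\bar S(p)|$ over the packings that compete in the definition of $\widehat P$. Each of them has between $(1-\eps)n$ and $n$ points. Comparing $\widehat P$ with $P$ gives
\begin{equation}\label{eq:basic}
a^2\omega(\delta)^2(N-W)\le\dist(x,\V(\widehat P))^2=\sum_{p\in P}S^x(p)-\sum_{p\in\widehat P}S^x(p)\le\nu\eps n+2Z^* .
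\end{equation}
We show that $\E Z^*\le C\varsigma n\sqrt\eps$.

First we encode a competing packing $P'$. Choose $u\in[0,1)^d$ so that $u+\Z^d$ avoids the boundaries of its cubes. Each cube $p+K$ then contains exactly one point $u+m$, with $m\in\mathbb G=\{0,\dots,\lceil L\rceil-1\}^d$. Set $f(m)=p-m\in[-2,2]^d$, and set $f(m)=0$ at the vacant sites. Since $L\ge1/\eps$, there are at most $C\eps n$ vacant sites.

If $m$ and $m+e_j$ are both occupied, their cubes meet a common line parallel to $e_j$ in their interiors. The $j$th coordinates of their centers thus differ by at least $1$, that is, $f_j(m+e_j)\ge f_j(m)$. List the values of $f_j$ line after line in direction $e_j$. The resulting bounded sequence decreases only next to a vacancy or at the end of a line. Its total variation is therefore at most $C\eps n$.

For every probability measure, the monotone functions with values in $[0,1]$ have an $L^2$ net of radius $t$ and size at most $e^{C/t}$ \cite[Theorem~2.7.5]{VW}. Write each $f_j$ as a difference of two monotone sequences and rescale. We obtain nets $\mathcal F_i$, $i\ge0$, for the set of all encodings, of Euclidean radius $2^{-i}\sqrt n$ and with $\log|\mathcal F_i|\le C\eps n2^i$. We may take their elements to have values in $[-2,2]^d$, and we put $\mathcal F_{-1}=\{0\}$.

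Let $Z(f)=\sum_{m\in\mathbb G}\bar S(m+f(m))$. By Claim~\ref{cl:noise}, $\E|Z(0)|\le C\varsigma\sqrt n\le C\varsigma n\sqrt\eps$. Next apply that claim with $q=C\eps n2^i$ to all pairs from $\mathcal F_{i-1}\times\mathcal F_i$ at distance $O(2^{-i}\sqrt n)$. The largest increment of $Z$ over these pairs has expectation at most
\[
C\varsigma n\big(\sqrt{\eps2^{-i}}+\eps2^i\big).
\]
We stop at the first level with $2^{-i}\le\sqrt\eps$. The bounds up to that level sum to at most $C\varsigma n\sqrt\eps$.

It remains to pass from the last net to $f$, and to remove the vacant sites. Let $G_m$ be the supremum of $|\bar S|+|\nabla\bar S|$ on $m+[-2,2]^d$. As the basis is smooth, the Sobolev embedding gives $\E G_m^2\le C\varsigma^2$. By the Cauchy--Schwarz inequality, each of the two remaining errors is at most $C\sqrt{\eps n}\,(\sum_mG_m^2)^{1/2}$. This proves that $\E Z^*\le C\varsigma n\sqrt\eps$.

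Now~\eqref{eq:basic} gives $\E[N-W]\le Cn\sqrt\eps\,(1/s+1/\sqrt s)$. Also $|\widehat P|-W\le N-W+\eps n$, and both $N$ and $|\widehat P|$ are at least $n/2$. The result follows for small $\eps$ and large $s/\sqrt\eps$.
\end{proof}

\section{Verifying the conditions on the basis}\label{app:bases}

\begin{proof}[Proof of Claim~\ref{cl:bases}]
Consider the disc, and suppose that the claim fails. Then there are unit vectors $f_n\in\V$, packings $P_n$ and $g_n\in\V(P_n)$ such that $\|f_n-g_n\|_{L^2(K)}=o(t_n)$, where $t_n=\min\{1,\dist(0,P_n)\}>0$. Along a subsequence, $f_n\to f\ne0$, $t_n\to t$, and $P_n$ converges locally to a packing $P_\infty$.

Suppose that $t>0$, so that $0\notin P_\infty$. The closed discs of $P_\infty$ miss some open part of $K$. Indeed, if one of them meets the interior of $K$, then so does an arc of its boundary, and the other discs touch this arc at only finitely many points. The function $f$ vanishes on the uncovered part. Since $f$ is analytic inside $K$, this is a contradiction.

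Suppose that $t=0$. Take $p_n\in P_n$ with $|p_n|=t_n$, and assume that $p_n/t_n\to u$. On $\frac12K$ we have $f_n(\cdot+p_n)=h_n+o(t_n)$ in $L^2$, for some $h_n\in\V$. Thus $(h_n-f_n)/t_n\to\partial_uf$ there, and $\partial_uf$ agrees on $\frac12K$ with some $h\in\V$. Inside $K$, both $f$ and $h$ are finite sums of Laplace eigenfunctions that extend analytically to the plane. Hence $\partial_uf=h$ holds for these extensions, and it holds separately for each eigenvalue. A nonzero eigencomponent of $f$ therefore vanishes on $\partial K$ together with its derivative in direction $u$, and so its whole gradient vanishes there. This is impossible, because the positive zeros of Bessel functions are simple.

For the cube, suppose that $\omega(t)=0$, and take limits in the same way, with $0\notin P_\infty$. As $f\ne0$, some cube $p+K$ of $P_\infty$ overlaps $K$ in an open box. By analyticity, the coefficients of $g_n$ on the corresponding cubes stay bounded. Hence $f=h(\cdot-p)$ on this box, for some $h\in\V$. Since $p\ne0$, a face of $p+K$ passes through the interior of $K$, and $h(\cdot-p)$ vanishes to infinite order on it. So does $f$, which contradicts analyticity.
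\end{proof}

\end{appendices}

\begin{thebibliography}{99}
\bibitem{BBLLS} T. Bendory, N. Boumal, W. Leeb, E. Levin, and A. Singer. Toward single particle reconstruction without particle picking: Breaking the detection limit. arXiv:1810.00226.
\bibitem{BLR} M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. \emph{J. Comput. System Sci.}, 47, 1993.
\bibitem{BRR} K. J. B\"or\"oczky, D. Radchenko, and J. P. G. Ramos. A quantitative stability result for the sphere packing problem in dimensions 8 and 24. arXiv:2303.07908.
\bibitem{CS} D. Cheng and A. Schwartzman. Multiple testing of local maxima for detection of peaks in random fields. \emph{Ann. Statist.}, 45, 2017.
\bibitem{Eldar} A. Eldar, K. Mor Waknin, S. Davenport, T. Bendory, A. Schwartzman, and Y. Shkolnisky. Object detection under the linear subspace model with application to cryo-EM images. arXiv:2405.00364.
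\bibitem{GFT} G. Fejes T\'oth. A stability criterion to the moment theorem. \emph{Studia Sci. Math. Hungar.}, 38, 2001.
\bibitem{LFT} L. Fejes T\'oth. \emph{Lagerungen in der Ebene, auf der Kugel und im Raum}. Springer, 1953.
\bibitem{Henderson} R. Henderson. The potential and limitations of neutrons, electrons and X-rays for atomic resolution microscopy of unstained biological molecules. \emph{Q. Rev. Biophys.}, 28, 1995.
\bibitem{HBDLZ} R. Henderson, J. M. Baldwin, K. H. Downing, J. Lepault, and F. Zemlin. Structure of purple membrane from Halobacterium halobium: recording, measurement and evaluation of electron micrographs at 3.5~\AA\ resolution. \emph{Ultramicroscopy}, 19, 1986.
\bibitem{Kohn} R. V. Kohn. New integral estimates for deformations in terms of their nonlinear strains. \emph{Arch. Rational Mech. Anal.}, 78, 1982.
\bibitem{MS} K. Mor Waknin and Y. Shkolnisky. Multiple testing for detecting rotated templates in Gaussian noise. arXiv:2611.39638.
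\bibitem{MSZ} S. M\"uller, L. Scardia, and C. I. Zeppieri. Geometric rigidity for incompatible fields, and an application to strain-gradient plasticity. \emph{Indiana Univ. Math. J.}, 63, 2014.
\bibitem{RPB} M. Roth, A. Painsky, and T. Bendory. Detecting non-overlapping signals with dynamic programming. \emph{Entropy}, 25, 2023.
\bibitem{SGA} A. Schwartzman, Y. Gavrilov, and R. J. Adler. Multiple testing of local maxima for detection of peaks in 1D. \emph{Ann. Statist.}, 39, 2011.
\bibitem{Strauss} M. J. Strauss. Variations of Korn's and Sobolev's inequalities. \emph{Proc. Sympos. Pure Math.}, 23, 1973.
\bibitem{UH} P. N. T. Unwin and R. Henderson. Molecular structure determination by electron microscopy of unstained crystalline specimens. \emph{J. Mol. Biol.}, 94, 1975.
\bibitem{VW} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{ZS} Z. Zhao and A. Singer. Fourier--Bessel rotational invariant eigenimages. \emph{J. Opt. Soc. Amer. A}, 30, 2013.
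\end{thebibliography}
\end{document}
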